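# A Worst-Case Lower Bound for Learning the Domain of Attraction and the Solution of Zubov's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Sun and Xu proved that small neural networks approximate a solution of Zubov's equation for power systems, and left open whether training can find them. We show that, in the worst case, training on uniformly sampled data cannot. We give an explicit lossless system of $m$ generators whose suitably scaled Zubov function is approximated to root-mean-square error $0.02$ by fewer than $m$ neurons. Noisy gradient training that treats the generators symmetrically still has error at least $0.49$ after $2^{m/45}$ steps, whatever the network size and even with exponentially small noise. Under a standard cryptographic assumption, a similar family defeats every polynomial-time algorithm whose data carry exponentially small noise. Both results come from a construction in which the swing equations evaluate a threshold circuit, while the Zubov function reveals almost nothing except the output. The examples use susceptances of both signs, exponentially disparate line strengths and inertias, and a horizon polynomial in $m$.

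## 1 Introduction

A solution of Zubov's equation is a Lyapunov function whose values below one mark the domain of attraction (DOA). Grids cannot represent such a function in high dimension, and neural networks have been proposed in their place [1, 2, 3, 4]. Kang, Sun and Xu [1] express a solution $V$ as an integral along trajectories, compute it at random initial states, and fit a network to these labels. Using the theory of compositional functions [5], they also prove an approximation theorem for power systems with $m$ generators. Some network with $n$ neurons approximates the finite-horizon version of $V$ with error $O(m^3/\sqrt n)$, where the constant depends on the horizon and on bounds for the vector field. They state that finding this network is an open problem.

Obstacles to training are known for other targets. Parities are hard for statistical queries and noisy gradient descent [6, 7, 8], and pseudorandom functions are hard for all efficient learners [9]. Such results have been extended to neural networks with continuous inputs [10, 11, 12]. Lower bounds have also been proved for the size of networks that solve PDEs [13] and for learning functions of quantum Hamiltonians [14]. We know of no computational lower bound for training on Zubov labels. It is not enough to build a hard Boolean function into the DOA. The label $V(x)$ is a real number to which the motion of every generator contributes, so it may expose the wiring and the intermediate values of the computation.

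In this paper we remove that information from the label, up to an exponentially small error. The contributions are:

- **(a)** A lossless power system for each threshold circuit of constant depth and polynomial total weight. On all but an exponentially small part of a fixed-size cube around an equilibrium, $V$ either equals $1$ or is exponentially close to a function independent of the circuit's weights. The circuit's output decides which (Theorem 1).
- **(b)** An unconditional exponential lower bound for symmetric noisy gradient training on one explicit system (Theorem 2).
- **(c)** A conditional lower bound for every polynomial-time algorithm that learns from slightly noisy random samples (Theorem 3).

The new part is (a); the deductions of (b) and (c) follow [8] and [9, 12]. Two ideas in the construction come from hardware design. Amplifying a weak bias through a symmetric instability is the principle of the parametron [15]. Making both logical values cost the same is the dual-rail defence against power analysis [16].

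The results are asymptotic and concern methods that see sampled states and labels, but not the equations. The systems have bounded normalized coefficients, but they are not models of realistic grids.

## 2 A power system whose Zubov function hides a circuit

### 2.1 Power system model

Consider the lossless swing equations

$$
\dot\delta_i=\omega_i,\qquad M_i(\dot\omega_i+4\omega_i)=P_i+\sum_jB_{ij}\sin(\delta_j-\delta_i),\qquad 0\le i<m, \tag{1}
$$

where $M_i>0$, $B_{ij}=B_{ji}\in\mathbb R$ and $\sum_iP_i=0$. This is the model of [1] with zero conductances, individual power injections, and damping proportional to inertia. Speeds are measured from the synchronous speed. Write $x=(\delta,\omega)$, and let $f$ be the vector field. As in [1], set $W=\|f\|_2^2$ and

$$
z(t,x)=\int_0^tW(x(t'))\,dt',\qquad I(x)=z(\infty,x),\qquad V(x)=\tanh(\alpha I(x)).
$$

Here $0<\alpha\le1$ and $\tanh\infty=1$. Where $I$ is finite, $V$ satisfies Zubov's equation $\dot V=-\alpha W(1-V^2)$ along trajectories.

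An equilibrium is called *stable* if it is exponentially stable modulo a common rotation of the angles. The DOA $\mathcal D$ is the set of states that converge to a stable equilibrium. Since $W$ also vanishes at unstable equilibria, we verify the relation between $V$ and $\mathcal D$ directly.

**Definition 1** (Circuits). Fix integers $J\ge1$ and $D\ge2$. A circuit $\Gamma:\{\pm1\}^n\to\{\pm1\}$ has $D$ layers of gates. Layer 1 has $n$ gates, which copy the inputs. A gate $g$ in layer $l\ge2$ has the value

$$
c_g=\operatorname{sign}\Big(w_{g0}+\sum_{h\text{ in layer }l-1}w_{gh}c_h\Big),
$$

where the weights are integers and the argument never vanishes. Layer $D$ consists of one output gate $o$.

The circuit is *admissible* for an integer $k$ if the number of gates and the sum of all absolute weights are at most $k^J$. Its *shape* is the list of its layer sizes. The circuit $\Gamma_+$ has the same shape, with all $w_{g0}=1$ and all $w_{gh}=0$. It always outputs $1$.

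Throughout, $k$ is large in terms of $J$ and $D$. The letters $C,c$ denote positive absolute constants. We write "poly" for a power of $k$ whose exponent depends only on $J$ and $D$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le\mathrm{poly}\cdot Y$.

**Theorem 1.** *There is an absolute constant $r>0$ for which the following holds for fixed $J,D$ and large $k$. Each admissible circuit $\Gamma$ determines a connected system (1), defined in Section 2.2, with*

$$
|P_i|+\sum_j|B_{ij}|\le5M_i. \tag{2}
$$

*The shape alone determines:*

- *the number $m\le\mathrm{poly}$ of generators and times $t_0<T\le\mathrm{poly}$;*
- *a cube $\mathcal R\subset\mathbb R^{2m}$ of side $2r$, and a subset $\mathcal G$ of relative volume at least $1-2^{1-k}$;*
- *a map $b:\mathcal R\to\{\pm1\}^n$ that takes the uniform distribution to the uniform distribution.*

*The center of $\mathcal R$ is within $2^{-2k}$ of a stable equilibrium. Let $I_0(x)$ be the value of $z(T,x)$ for the system of $\Gamma_+$. For every $x\in\mathcal G$:*

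1. *If $\Gamma(b(x))=1$, then $x\in\mathcal D$, and both $I(x)$ and $z(T,x)$ are within $2^{-2k}$ of $I_0(x)$.*
2. *If $\Gamma(b(x))=-1$, then one generator loses synchronism and $W(x(t))\ge T^{-2}$ for all $t\ge T$. Hence $x\notin\mathcal D$ and $V(x)=1$.*
3. *For $t\le t_0$, both $x(t)$ and $z(t,x)$ are within $2^{-2k}$ of their values for $\Gamma_+$.*

### 2.2 The construction

Each gate is a pair of generators that repel each other. A group of slow generators, the clocks, first holds the pair together and erases its initial difference. When the clocks have settled, the pair splits in a direction selected by very weak lines. The two directions contribute equally to $I$, and waiting near the saddle contributes almost nothing. A last generator, the detector, loses synchronism if the output pair splits in the negative direction.

Let $A$ be a large absolute integer, chosen after $r$. Set

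$$
\begin{gathered}
\sigma=2^{-3k},\qquad \varepsilon_l=\sigma^{A+l},\qquad \varepsilon=\varepsilon_1,\qquad \eta=\varepsilon_{D+1},\qquad \mu=k^{-2},\\
t_0=k^{J+4},\qquad t_l=t_{l-1}^4,\qquad \lambda_l=t_{l-1}^{-3},\qquad \nu=1/t_1,\qquad T=t_D .
\end{gathered}
$$

Let $\bar u_l=\arccos\frac1{1+\lambda_l}$, which is of order $\sqrt{\lambda_l}$. Generator $0$ is the hub, and all other angles are measured from it.

| Generators | Angle | Inertia | Injection | Center of $\mathcal R$ |
|---|---|---|---|---|
| hub | $\delta_0$ | $\eta^{-2}$ | balances the others | $0$ |
| $k$ clocks | $\theta_j$ | $\eta^{-1}$ | $0$ | $0$ |
| reference | $\beta$ | $\eta^{-1}$ | $1/(2\eta)$ | $\pi/6$ |
| $i^\pm$ for each input $i$ | $\varphi_i^\pm$ | $1$ | $0$ | $0$ |
| $g^\pm$ for each gate in layer $l$ | $y_g^\pm$ | $1$ | see below | $\pm\bar u_l$ |
| detector | $\zeta$ | $\eta$ | $\eta\lambda_Dr$ | $\pi/2+\arcsin(r/2)$ |

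All speeds are zero at the center of $\mathcal R$. The following lines depend only on the shape.

| Line | Susceptance | Line | Susceptance |
|---|---|---|---|
| hub, clock | $\mu/\eta$ | $g^+$, $g^-$ | $-(1+\lambda_l)/2$ |
| hub, reference | $1/\eta$ | detector, reference | $2\eta\lambda_D$ |
| hub, $i^\pm$ | $\nu$ | detector, hub | $-\sqrt3\,\eta\lambda_D$ |
| hub, $g^\pm$ | $2$ | detector, $o^\pm$ | $\pm\eta\lambda_D/(2\sin\bar u_D)$ |
| clock, $g^\pm$ | $-1/k$ | $i^\pm$, $g^+$ if $g$ copies $i$ | $\pm\varepsilon_1$ |

The weights enter as follows. For $g$ in layer $l\ge2$, join $g^+$ to each $h^+$ of layer $l-1$ with susceptance $\varepsilon_lw_{gh}$, and give $g^+$ the injection $\varepsilon_lw_{g0}\sin\bar u_{l-1}$. All other gate injections are zero. Inequality (2) follows from the tables. It implies $|\omega_i|\le5/4$ and $W\le Cm$ along trajectories from $\mathcal R$, so $I_0\le\mathrm{poly}$.

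Write $Ly=\ddot y+4\dot y$ and $E=2-\frac1k\sum_je^{\mathrm i\theta_j}$. For a gate in layer $l$, put $y_g^\pm=s\pm u$ and $\rho=\operatorname{Re}(Ee^{-\mathrm is})$. Then (1) becomes

$$
\begin{aligned}
L\delta_0&=\tilde O(\eta),\\
L\theta_j&=-\mu\sin\theta_j+\tilde O(\eta),\\
L\beta&=\tfrac12-\sin\beta+\tilde O(\eta),\\
L\varphi_i^\pm&=-\nu\sin\varphi_i^\pm+\tilde O(\varepsilon),\\
Ls&=\operatorname{Im}(Ee^{-\mathrm is})\cos u+\tilde O(\varepsilon),\\
Lu&=\sin u\,\big((1+\lambda_l)\cos u-\rho\big)+p_g,\\
L\zeta&=\lambda_D\Big(r+2\sin(\beta-\zeta)+\sqrt3\sin\zeta+\frac{\sin u_o}{\sin\bar u_D}\cos(s_o-\zeta)\Big)+\tilde O(\eta).
\end{aligned} \tag{3}
$$

The signal received by the gate is

$$
p_g=\frac{\varepsilon_l}2\times
\begin{cases}
\sin(\varphi_i^+-y_g^+)-\sin(\varphi_i^--y_g^+)+\tilde O(\sigma),&l=1,\\
w_{g0}\sin\bar u_{l-1}+\sum_hw_{gh}\sin(y_h^+-y_g^+)+\tilde O(\sigma),&l\ge2.
\end{cases} \tag{4}
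$$

The remainder in (4) is the reaction of the next layer or of the detector. In particular, $|p_g|\le Ck^J\varepsilon_l$.

The *base system* is (3) without $p_g$ and the $\tilde O$ terms. It depends only on the shape, and its vector field differs from the true one by $\tilde O(\varepsilon)$ in $C^1$. A superscript $0$ denotes its solution from the same initial state.

### 2.3 Proof of Theorem 1

Four lemmas precede the proof. For a scalar function of time, put $\|y\|=|y|+|\dot y|$. In bounds of the form $Cr$ the constant does not depend on $r$, and $r$ is chosen to make these bounds small.

**Lemma 1.** *Let $Ly=a(t)y+p(t)$ on $[\tau,t]$ with $a\ge-4$, and let $0<\gamma\le1$.*

*(a) $\|y(t)\|\le C\exp\big(\int_\tau^t\max(a,0)\big)\big(\|y(\tau)\|+\int_\tau^t|p|\big)$.*

*(b) If $a\le-\gamma$, then $\|y(t)\|\le Ce^{-\gamma(t-\tau)/4}\|y(\tau)\|+C\int_\tau^te^{-\gamma(t-t')/4}|p(t')|\,dt'$.*

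*(c) If $|a|\le\gamma$, then $|\dot y(t)|\le\gamma|y(t)|+e^{-(t-\tau)}|\dot y(\tau)|+\sup|p|$.*

*(d) Suppose $a\ge\gamma$ and $p\ge0$, and that $y$ and $y+\dot y/2$ are at least $y_0>0$ at time $\tau$. Then $y$ stays positive and $\|y(t)\|\ge cy_0e^{\gamma(t-\tau)/8}$.*

*Proof.* With $q=y+\dot y/2$,

$$
\dot y=2(q-y),\qquad \dot q=(2+a/2)y-2q+p/2 .
$$

The derivative of $|y|+|q|$ is at most $(a|y|+|p|)/2$, which gives (a). In case (b), $N=(1-\gamma/8)|y|+|q|$ satisfies $\dot N\le-\gamma N/4+|p|/2$. In case (c), $N=|\dot y|-\gamma|y|$ satisfies $\dot N\le-N+|p|$. In case (d), the quadrant $y,q>0$ is invariant, and $N=(1+\gamma/8)y+q$ satisfies $\dot N\ge\gamma N/8$. ∎

Lemma 1(b) and continuity give

$$
\|\theta_j^0\|\le Cre^{-\mu t/8},\qquad \|\varphi_i^{\pm,0}\|\le Cre^{-\nu t/8},\qquad \|\beta^0-\pi/6\|\le Cre^{-t/8}. \tag{5}
$$

Applied to differences, it also shows that the true $\theta_j,\varphi_i^\pm,\beta$ remain within $\tilde O(\varepsilon)$ of the base solutions in the norm $\|\cdot\|$.

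Put $\Delta_i=\varphi_i^{+,0}-\varphi_i^{-,0}$ and $t_*=k^2/2$, and define $b_i(x)=\operatorname{sign}\Delta_i(t_*)$. Let $\mathcal G$ be the set where $|\Delta_i(t_*)|\ge2^{-2k}$ for all $i$, and $|\theta_j^0(k)|\ge r/50$ for at least half of the clocks.

**Lemma 2.** *For uniform $x\in\mathcal R$, the vector $b(x)$ is uniform and $\Pr(\mathcal G)\ge1-2^{1-k}$. On $\mathcal G$,*

$$
\operatorname{Re}E^0\ge1+c\ \text{ on }[k,k^2],\qquad \tfrac13\le\Delta_i(t)/\Delta_i(t_*)\le3\ \text{ on }[t_*,t_1]. \tag{6}
$$

*Proof.* The derivative $Y=\partial\theta_j^0(t)/\partial\theta_j(0)$ satisfies $LY=-\mu\cos\theta_j^0\cdot Y$, with $Y(0)=1$ and $\dot Y(0)=0$. Lemma 1(c) gives $|\dot Y|\le\mu|Y|$, so $Y(k)\ge1/2$.

Condition on the hub angle and on all initial speeds. The events $|\theta_j^0(k)|<r/50$ are then independent, each with probability at most $1/25$. More than half of them occur with probability at most $2^k25^{-k/2}\le2^{-k}$.

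In the same way, $\partial\Delta_i(t_*)/\partial\varphi_i^+(0)\ge1/2$. Hence the condition on the inputs fails with probability at most $2n2^{-2k}/r\le2^{-k}$. Exchanging the initial states of $i^+$ and $i^-$ preserves volume and reverses only $b_i$, so $b$ is uniform.

Finally, Lemma 1(c) gives $|\dot\theta_j^0|\le\mu|\theta_j^0|+Ce^{-t}$ and $|\dot\Delta_i|\le\nu|\Delta_i|+Ce^{-t}$. Integrating the second inequality gives the second part of (6). The first shows that half of the clocks satisfy $|\theta_j^0|\ge r/200$ on $[k,k^2]$. Since $\operatorname{Re}E^0=1+\frac1k\sum_j(1-\cos\theta_j^0)$, the first part follows. ∎

The next lemma shows that the gates forget their initial states.

**Lemma 3.** *Let $x\in\mathcal G$ and let $g$ be in layer $l$. Then $\|s\|,\|u\|\le Cr$ on $[0,t_{l-1}]$. As long as $t\le T$ and $|u|$ has not exceeded $1/2$,*

$$
\|u(t)\|\le Ce^{\lambda_lt}\Big(e^{-c(\min(t,k^2)-\tau)}+\int_\tau^t|p_g|\Big)\qquad(k\le\tau\le k^2,\ t\ge\tau), \tag{7}
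$$

$$
\|s(t)\|+|\rho(t)-1|\lesssim\varepsilon\qquad(t\ge t_0). \tag{8}
$$

*The same bounds hold for the base system, with $p_g=0$.*

*Proof.* Let $\psi=\arg E^0$, and note that $1\le\operatorname{Re}E^0\le|E^0|\le3$. By (5) and Lemma 1(c),

$$
|L\psi|\le C\max_j\big(|L\theta_j^0|+|\dot\theta_j^0|^2\big)\le Cr(e^{-t}+\mu e^{-\mu t/8}).
$$

The equation for $s$ reads $L(s-\psi)=-|E^0|\cos u\,\sin(s-\psi)-L\psi+\tilde O(\varepsilon)$. While $|s-\psi|\le1$, Lemma 1(b) applies with $\gamma=1/2$ and gives

$$
\|s-\psi\|\le Cr(e^{-t/8}+\mu e^{-\mu t/8})+\tilde O(\varepsilon).
$$

Thus $|s-\psi|$ never reaches $1$. Together with (5), this bounds $s$ and proves (8).

Now write $Lu=au+p_g$ with

$$
a=\frac{\sin u}u\big((1+\lambda_l)\cos u-\rho\big)\ge-4. \tag{9}
$$

We have $\rho\ge\operatorname{Re}E^0-2(s-\psi)^2-\tilde O(\varepsilon)$. Therefore $\int_0^t\max(a,0)\le\lambda_lt+1$, and (6) gives $a\le-c$ on $[k,k^2]$.

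Since $\lambda_lt_{l-1}\le1$, Lemma 1(a) gives $\|u\|\le Cr<1/2$ on $[0,t_{l-1}]$. To obtain (7), use Lemma 1(b) up to time $k^2$ and Lemma 1(a) afterwards. ∎

After time $t_0$, a gate in layer $l$ nearly obeys

$$
Lu=F(u):=(1+\lambda_l)\sin u\,(\cos u-\cos\bar u_l).
$$

Here $|F'|\le C\lambda_l$ on $[-2\bar u_l,2\bar u_l]$, and $F(u)$ is comparable to $\bar u_l\,u(\bar u_l-u)$ on $[0,\bar u_l]$.

Consider the region $0<u<\bar u_l$, $F/8\le\dot u\le F/2$. It is forward invariant, because $\ddot u=F/2$ on its lower edge and $\ddot u=-F$ on its upper edge, while $F'$ is small. The unstable separatrix of the origin has slope asymptotic to $\lambda_l/4$, so it lies in this region. Call it $U_l(t)$, normalized by $U_l(0)=\sigma$. Then $\log(U_l/(\bar u_l-U_l))$ grows at a rate comparable to $\lambda_l$. Hence, for an absolute constant $A_1$,

$$
\|U_l(t)\|\le2\sigma\quad(t\le0),\qquad \|U_l(t)-\bar u_l\|\le\sigma\quad(t\ge A_1k/\lambda_l). \tag{10}
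$$

**Lemma 4.** *Let $x\in\mathcal G$, and let $c_g$ be the value of a gate in layer $l$ on the input $b(x)$. There is a time $\tau_g\in[Ak/\lambda_l,\ t_l/2]$ such that*

$$
\|u_g(t)-c_gU_l(t-\tau_g)\|\le C\sigma\qquad(t_0\le t\le T).
$$

*Proof.* We use induction on $l$ and write $\lambda=\lambda_l$. Let $\tau_g$ be the first time after $t_0$ at which $|u|=\sigma$, or $T$ if there is none before $T$. By (7), $\|u(t)\|\lesssim e^{\lambda t}\varepsilon_l$ on $[t_0,\tau_g]$. Hence $\tau_g\ge Ak/\lambda>t_{l-1}$. On this interval, (8) puts the coefficient (9) in $[\lambda/2,2\lambda]$, and Lemma 1(c) gives $\|u\|\le C\sigma$.

*The signal dominates the initial state.* We claim that, for some $p_0\ge\eta$,

$$
c_gp_g\ge p_0\ \text{ on }[t_{l-1},\min(\tau_g,t_l)],\qquad \|u(t_{l-1})\|=o(p_0/\lambda). \tag{11}
$$

For $l=1$, take $p_0=\varepsilon_1|\Delta_i(t_*)|/20$. All angles in (4) are at most $Cr$, and $|\Delta_i(t_*)|\ge2^k\sigma$. The mean value theorem and (6) give $p_0\le b_ip_g\le40p_0$ on $[t_*,\min(\tau_g,t_1)]$. By (7) with $\tau=t_*$, we get $\|u(t_0)\|\le Ct_0p_0=o(p_0/\lambda_1)$.

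For $l\ge2$, take $p_0=\varepsilon_l\bar u_{l-1}/4$. On $[t_{l-1},\tau_g]$, the induction hypothesis, (8) and (10) give $y_h^+=c_h\bar u_{l-1}+O(\sigma)$ and $y_g^+=O(\sigma)$. Thus

$$
p_g=\frac{\varepsilon_l}2\sin\bar u_{l-1}\Big(w_{g0}+\sum_hw_{gh}c_h\Big)+\tilde O(\sigma\varepsilon_l).
$$

The bracket is a nonzero integer of sign $c_g$, which proves the first part of (11). By (7) with $\tau=k$,

$$
\lambda\|u(t_{l-1})\|\le C\lambda k^Jt_{l-1}\varepsilon_l\le C\varepsilon_l/t_{l-1}.
$$

This is $o(p_0)$, because $\bar u_{l-1}$ is of order $t_{l-1}^{-3/8}$.

*The gate splits in the correct direction.* By symmetry, assume $c_g=1$. The function $y=u+p_0/(2\lambda)$ satisfies

$$
Ly=ay+\big(p_g-ap_0/(2\lambda)\big),
$$

and the last term is nonnegative. By (11), Lemma 1(d) applies from time $t_{l-1}$ with $y_0=p_0/(4\lambda)$. Therefore $u>-p_0/(2\lambda)>-\sigma$, and $\|y\|$ grows at rate at least $\lambda/16$. Since $\|y\|\le C\sigma$ until $\tau_g$, we obtain

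$$
\tau_g\le t_{l-1}+C\lambda^{-1}\log(1/\eta)\le t_l/2,\qquad u(\tau_g)=\sigma .
$$

*The gate follows the separatrix.* Let $d=u-U_l(\cdot-\tau_g)$. While $t\ge t_0$ and $|u|\le2\bar u_l$, we have $Ld=\tilde ad+\tilde O(\varepsilon)$ with $|\tilde a|\le C\lambda$. Since $d(\tau_g)=0$, Lemma 1(c) on $[t_0,\tau_g]$ gives $\|d(\tau_g)\|\lesssim\varepsilon$.

By Lemma 1(a), $\|d\|\lesssim e^{CA_1k}\varepsilon$ on $[\tau_g,\tau_g+A_1k/\lambda]$. For large $A$ this gives $\|d\|\le\sigma$, which also keeps $|u|<2\bar u_l$. Near $\bar u_l$ we have $F'\le-c\lambda$, so (10) and Lemma 1(b) give $\|u-\bar u_l\|\le C\sigma$ from then until $T$. Before $\tau_g$, both $u$ and the shifted separatrix have norm at most $C\sigma$. ∎

*Proof of Theorem 1.* Lemma 2 gives the assertions about $b$ and $\mathcal G$. Fix $x\in\mathcal G$.

**Step 1: the interval $[0,t_0]$.** By (7), there is an absolute constant $A_2$, independent of $A$, such that $\|u_g\|,\|u_g^0\|\lesssim\sigma$ on $[A_2k,t_0]$. The base vector field has an absolute Lipschitz constant in the maximum norm. For large $A$, Gronwall's inequality therefore keeps the true and base states within $\sigma$ on $[0,A_2k]$.

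On $[A_2k,t_0]$, the difference $s-s^0$ satisfies the hypothesis of Lemma 1(b), with $\gamma=1/2$ and forcing $\tilde O(\sigma)$. The difference $\zeta-\zeta^0$ satisfies that of Lemma 1(a), with $|a|\le C\lambda_D$ and forcing $\tilde O(\sigma)$. Also $L(\delta_0-\delta_0^0)=\tilde O(\eta)$, and the remaining coordinates were treated after (5).

So the whole state is within $\tilde O(\sigma)$ of the base state on $[0,t_0]$. The same holds for accelerations, by (3), and hence for $z$. Applying this to both $\Gamma$ and $\Gamma_+$ proves item 3.

**Step 2: the interval $[t_0,T]$.** Put $\xi=\zeta-\pi/2$ and $\lambda=\lambda_D$. Since $|L\zeta|\le C\sqrt\lambda$ and $\sqrt\lambda\,t_0=o(1)$, we have $\|\xi(t_0)\|\le Cr$. Let $v=\sin U_D/\sin\bar u_D$, which takes values in $(0,1)$. By Lemma 4, on $[t_0,T]$,

$$
L\xi=\lambda\big(r-(1+c_ov(t-\tau_o))\sin\xi\big)+\tilde O(\sigma). \tag{12}
$$

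Suppose $c_o=1$. Define two functions that do not depend on the weights:

- $\xi_1$ solves $L\xi_1=\lambda(r-\sin\xi_1)$, starting from the base state at $t_0$;
- $\xi_2$ solves $L\xi_2=\lambda(r-(1+v(t))\sin\xi_2)$ for $t\ge0$, starting at rest at $\arcsin r$.

Lemma 1(b), with $\gamma=\lambda/2$, keeps the norms of $\xi,\xi_1,\xi_2$ below $Cr$. It then applies to their differences and gives, in this order,

$$
\begin{aligned}
\|\xi-\xi_1\|&\lesssim\sigma&&\text{on }[t_0,\tau_o],\\
\|\xi_1-\arcsin r\|&\lesssim\sigma&&\text{on }[\tau_o,T],\\
\|\xi-\xi_2(\cdot-\tau_o)\|&\lesssim\sigma&&\text{on }[\tau_o,T],\\
\|\xi_2-\arcsin(r/2)\|&\lesssim\sigma&&\text{on }[T/2,T].
\end{aligned}
$$

The second line uses $\tau_o\ge Ak/\lambda$. The first and fourth use (10).

Call $\int(\dot y^2+\ddot y^2)$ the cost of $y$. After $t_0$, the hub, the clocks, the reference and all the $s_g$ have speeds and accelerations $\tilde O(\varepsilon)$. Up to $\tilde O(\sigma)$, the difference $z(T,x)-z(t_0,x)$ is therefore the sum of:

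- the costs of the $\varphi_i^{\pm,0}$ and of $\xi_1$ on $[t_0,T]$;
- the cost of $\xi_2$ on $[0,T]$;
- twice the cost of $U_l$ on $[-T,T]$, for each gate in each layer $l$.

We have enlarged the intervals of integration here. The added parts contribute $\tilde O(\sigma^2)$, by (10) and the bounds above. This sum involves neither the signs $c_g$ nor the times $\tau_g$, so it is the same for $\Gamma$ and $\Gamma_+$. Together with Step 1, this gives $|z(T,x)-I_0(x)|\lesssim\sigma$.

**Step 3: times after $T$.** The angles and speeds relative to the hub form an autonomous system. If $c_o=1$, its state at time $T$ is within $\tilde O(\sigma)$ of the base equilibrium

$$
\theta_j=\varphi_i^\pm=s_g=0,\qquad \beta=\pi/6,\qquad u_g=c_g\bar u_l,\qquad \xi=\arcsin(r/2).
$$

The base Jacobian $H$ at this point is block triangular with respect to the three groups $(\theta,\varphi,\beta)$, $(s,u)$ and $\xi$. Within each group it consists of uncoupled equations $Ly=-\gamma y$, with $1/\mathrm{poly}\le\gamma\le1$. Three applications of Lemma 1(b) give $\|e^{Ht}\|\le Qe^{-t/Q}$ with $Q\le\mathrm{poly}$. The Lyapunov matrix $\Pi=\int_0^\infty e^{H^\top t}e^{Ht}dt$ thus has eigenvalues between $1/\mathrm{poly}$ and $\mathrm{poly}$.

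The second derivatives of the vector field are at most $\mathrm{poly}$, and the perturbation is $\tilde O(\varepsilon)$ in $C^1$. By the contraction principle, the true system has an equilibrium within $\tilde O(\varepsilon)$ of the base one. The quadratic form $\Pi$ centered there decays at a rate $1/\mathrm{poly}$ in a ball of radius $1/\mathrm{poly}$.

Moreover, (1) implies that $\sum_iM_i\omega_i$ decays like $e^{-4t}$. The absolute speeds and accelerations therefore decay along with the relative ones. Hence $x\in\mathcal D$ and $\int_T^\infty W\lesssim\sigma^2$, which proves item 1. The same perturbation argument, with all $c_g=1$, gives the stable equilibrium near the center of $\mathcal R$.

If $c_o=-1$, omit the detector from the state and treat its influence as a disturbance of size $\tilde O(\eta)$. The corresponding quadratic form keeps the other coordinates within $\tilde O(\sigma)$ of their base equilibrium for all $t\ge T$. Together with (10) and (12), this gives $L\xi=\lambda r+\tilde O(\sigma)$ for all $t\ge3T/4$. Thus, for $t\ge T$, we have $\dot\xi\ge\lambda r/8$ and $W\ge\dot\xi^2/2\ge T^{-2}$, since $\lambda=T^{-3/4}$. This proves item 2. ∎

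## 3 Computation by ODE solvers and neural networks

The functions just constructed are easy to evaluate when the equations are known. The following lemma is the standard Taylor method; we include the argument to record its dependence on the dimension.

**Lemma 5.** *Assume (2), $|x|_\infty\le2$ and $t\le T'$. For fixed $t$, a tanh network with a number of neurons polynomial in $(m,T',k)$ approximates $x\mapsto(x(t),z(t,x))$ uniformly within $2^{-3k}$. Given the digits of the parameters, these values can also be computed to that accuracy in polynomial time.*

*Proof.* Adjoin $\cos\delta_i$, $\sin\delta_i$ and $z$ to the state. The resulting system is polynomial of degree at most four, with polynomially many terms. Its vector field and Jacobian are bounded by a polynomial $Q$ on the complex unit neighborhood of the trajectories.

By Cauchy's estimate, a Taylor step of order $N$ and length at most $1/(4Q)$ has error at most $2^{-N}$. The recursion for its coefficients uses polynomially many additions and multiplications. Errors grow by at most $e^{QT'}$, so a polynomial order $N$ and a polynomial number of digits suffice. The initial sines and cosines are computed by Taylor polynomials.

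Finally, on a compact set, a fixed number of tanh neurons approximates a product or the identity arbitrarily well, through difference quotients of tanh [17]. ∎

**Corollary 1.** *In Theorem 1, suppose that $1/\alpha$ is polynomial in $k$. Then a tanh network of polynomial size approximates $V$ within $2^{1-k}$ on $\mathcal G$, and within $C2^{-k/2}$ in root-mean-square error (RMSE) on $\mathcal R$.*

*Proof.* Let $T'=T+kT^2/\alpha$. By Theorem 1, $\tanh(\alpha z(T',x))$ is within $2^{-k}$ of $V$ on $\mathcal G$. Apply Lemma 5 and add one tanh neuron. ∎

## 4 A lower bound for gradient-based training

### 4.1 The training model

The data in [1] consist of uniformly sampled initial states, further points on their trajectories, and the values of $V$ at these points. Fix times $0=t^{(0)}\le\dots\le t^{(K)}\le t_0$, and define the *record*

$$
Z(x)=\big(x(t^{(j)}),\,V(x(t^{(j)}))\big)_{0\le j\le K}.
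$$

The case $K=0$ is ordinary supervised learning. Expectations over $x$ refer to the uniform distribution on $\mathcal R$.

Let $Z^+(x)$ consist of the states of the system of $\Gamma_+$, with the labels $\tanh(\alpha(I_0(x)-z(t^{(j)},x)))$ computed for that system. Let $Z^-(x)$ have the same states and all labels equal to $1$. Since $I(x(t))=I(x)-z(t,x)$, Theorem 1 gives

$$
|Z(x)-Z^{\Gamma(b(x))}(x)|_\infty\le2^{-k}\qquad(x\in\mathcal G). \tag{13}
$$

Set

$$
V_0=\tanh(\alpha I_0),\qquad \kappa^2=\tfrac14\mathbb E_x(1-V_0)^2,\qquad \alpha_0=\frac1{100\max(1,\sup_{\mathcal R}I_0)}.
$$

Up to an exponentially small term, $\kappa$ is the RMSE of the guess $\bar V=(1+V_0)/2$, which lies halfway between the stable and the unstable label. If $\alpha\sup I_0$ is bounded, as when $\alpha$ is scaled to the observed range of $I$ in [1], then $\kappa$ is bounded below independently of $m$. If $\alpha\le\alpha_0$, then $\kappa\ge0.495$. Note that $1/\alpha_0\le\mathrm{poly}$.

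**Definition 2** (Gradient methods). An *$(N,\Lambda,\varsigma)$-gradient method* runs for $N$ rounds. In each round it uses the earlier answers and its own randomness to choose a vector-valued function $q$ of a record. This function must satisfy

$$
\|q\|_2\le\Lambda,\qquad \|q(Z)-q(Z')\|_2\le\Lambda|Z-Z'|_\infty,
$$

the second condition being required only for records with the same initial state. The method receives $\mathbb E_xq(Z(x))$ plus independent Gaussian noise of variance $\varsigma^2$ in each coordinate. At the end it outputs a function $\hat V$.

The method is *symmetric* if every relabeling of the generators that preserves $\mathcal R$ relabels $\hat V$ accordingly, in distribution.

**Remark.** Noisy gradient descent on the mean square loss, with clipped residuals and gradients, is such a method for $K=0$. So are its variants with momentum or adaptive step sizes. The number of trained parameters is unrestricted. Noisy gradient descent is symmetric when the inputs enter through a fully connected first layer with independent, identically distributed initial weights [8].

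### 4.2 An explicit example

**Example 1.** Let $n=2k$, let $S\subset\{1,\dots,2k\}$ have $k$ elements, and put $\chi_S(b)=\prod_{i\in S}b_i$. Layer 2 has the gates

$$
c_j=\operatorname{sign}\Big(k-2j+1-\sum_{i\in S}b_i\Big),\qquad1\le j\le k .
$$

Thus $c_j=1$ exactly when at least $j$ of the bits in $S$ are negative, and

$$
\chi_S(b)=1+\sum_{j=1}^k(-1)^j(c_j+1). \tag{14}
$$

The output gate takes the sign of (14). This circuit is admissible with $J=D=3$, and its power system has $m=11k+5$ generators.

**Theorem 2.** *Let $k$ be large, and take the system of Example 1 with $S=\{1,\dots,k\}$. Every symmetric $(N,\Lambda,\varsigma)$-gradient method satisfies*

$$
\mathbb E\,\mathbb E_x(\hat V-V)^2\ge\kappa^2-C\Big(1+\frac{\Lambda\sqrt N}{\varsigma}\Big)2^{-k/2}, \tag{15}
$$

*where the outer expectation is over the training. If $\alpha\le\alpha_0$ and both $N$ and $\Lambda/\varsigma$ are at most $2^{m/45}$, the left side is at least $0.49^2$. For the same $\alpha$, a tanh network with two hidden layers and fewer than $m$ neurons has RMSE at most $0.02$.*

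For comparison, the constant $1/2$ has RMSE at most $0.5$.

*Proof.* A permutation of $\{1,\dots,2k\}$ acts on the input pairs and on their copying gates. It preserves $\mathcal R$ and carries the system for one $S$ to the system for another. A symmetric method therefore has the same expected error for every $S$, and it suffices to prove (15) on average over $S$. We may clip $\hat V$ to $[0,1]$, since this does not increase the error.

For a query $q$, let $q^\pm(x)=q(Z^\pm(x))$. By (13), the mean answer for the system $S$ is

$$
\mathbb E_x\frac{q^++q^-}2+\mathbb E_x\Big[\chi_S(b(x))\frac{q^+-q^-}2\Big]+O(\Lambda2^{-k}).
$$

Consider a reference run in which the mean answer is only the first term. This run does not depend on $S$.

The functions $\chi_S(b(x))$ are orthonormal, and there are $\binom{2k}k\ge2^k$ of them. By Bessel's inequality in each coordinate, the squared distance between the true and reference means has average at most $C\Lambda^22^{-k}$ over $S$. By the chain rule, the Kullback–Leibler divergence of the reference run from the true run has average at most $CN\Lambda^22^{-k}/\varsigma^2$. Pinsker's inequality then bounds their average total variation distance by $C\Lambda\sqrt N\,2^{-k/2}/\varsigma$.

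On $\mathcal G$ we have $V=\bar V-\chi_S(1-V_0)/2+O(2^{-k})$. Hence, for any fixed $\hat V$,

$$
\mathbb E_x(\hat V-V)^2=\mathbb E_x(\hat V-\bar V)^2+\kappa^2+\mathbb E_x\big[\chi_S(\hat V-\bar V)(1-V_0)\big]+O(2^{-k}).
$$

By Bessel's inequality, the third term has average absolute value at most $2^{-k/2}$. So the reference run has average error at least $\kappa^2-C2^{-k/2}$. The error lies in $[0,1]$, and the total variation bound gives (15). The numerical statement follows because $m/45\le k/4$ for large $k$.

It remains to exhibit the small network. The quantity $\ell_i(x)=\Delta_i(0)+\dot\Delta_i(0)/4$ is linear in $x$. The derivative of $\Delta_i+\dot\Delta_i/4$ is $L\Delta_i/4=O(\nu)$, and $\dot\Delta_i(t_*)=O(\nu)$. Therefore $|\Delta_i(t_*)-\ell_i|\le C\nu k^2$. Since $\ell_i$ has bounded density, $b_i=\operatorname{sign}\ell_i$ for all $i\in S$, except with probability $O(\nu k^3)=o(1)$.

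By (14), two hidden layers of $k$ sign units each then compute $(1-\chi_S)/2$ with probability $1-o(1)$. On $\mathcal G$ this value is within $0.01+2^{-k}$ of $V$. Replacing the sign units by sufficiently steep tanh units gives RMSE at most $0.02$. ∎

## 5 Can another data-driven method do better?

Parities can be learned by Gaussian elimination, so Example 1 does not defeat every algorithm. Theorem 1 lets us replace them by pseudorandom functions.

**Assumption 1.** For some fixed $J,D$ and every large $k$, there is a distribution on admissible circuits of a common shape, with $n=k$ inputs, that is pseudorandom. That is, no polynomial-size algorithm with oracle access distinguishes a circuit drawn from it from a uniformly random function with non-negligible advantage.

Here *negligible* means smaller than every inverse polynomial in $k$. Naor and Reingold [18] construct pseudorandom functions computed by polynomial-size, constant-depth majority circuits. Their constructions assume either the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers. Such circuits can be layered and padded to a common shape, and their arguments can be made odd. Either hypothesis, taken against polynomial-size adversaries, therefore implies Assumption 1.

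**Theorem 3.** *Suppose Assumption 1 holds. Draw $\Gamma$ from its distribution and form the power system of Theorem 1. Let $K$ be polynomial in $k$, and let $\alpha$ and the sampling times be rationals of polynomial length.*

*Consider a polynomial-time algorithm that receives independent records of uniform states in $\mathcal R$, each entry perturbed by independent noise uniform on $[-2^{-k/2},2^{-k/2}]$. Suppose it outputs a function $\hat V$ that can be evaluated in polynomial time. Then*

$$
\mathbb E\,\mathbb E_x(\hat V-V)^2\ge\kappa^2-\text{negligible},
$$

*where the outer expectation is over $\Gamma$, the data and the algorithm. For $\alpha\le\alpha_0$ and large $k$, the left side is at least $0.49^2$.*

*Proof.* Clip $\hat V$ to $[0,1]$. We use the algorithm to test an oracle $h:\{\pm1\}^k\to\{\pm1\}$.

By Lemma 5, applied to the known system of $\Gamma_+$, the records $Z^\pm(x)$ can be computed within $2^{-k}$ in polynomial time. On $\mathcal G$ the same simulation determines $b(x)$, because $|\Delta_i(t_*)|\ge2^{-2k}$. Only polynomially many digits of $x$ are needed.

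The test draws uniform states $x$, forms $Z^{h(b(x))}(x)$, adds the prescribed noise, and runs the algorithm on these records. It then draws a fresh $x$ and sets $Y=V_0(x)$ if $h(b(x))=1$, and $Y=1$ otherwise. It accepts with probability $(\hat V(x)-Y)^2$.

Suppose $h=\Gamma$. By (13), a simulated noisy record and a true noisy record have total variation distance at most $Cm(K+1)2^{-k/2}$. Also $|Y-V(x)|\le2^{-k}$ on $\mathcal G$. The acceptance probability therefore differs negligibly from the expected error of the algorithm.

Suppose $h$ is a uniformly random function. Since $b(x)$ is uniform, the last query is new except with negligible probability. Its answer is then a fair sign, independent of $x$ and $\hat V$. The conditional acceptance probability is

$$
\tfrac12(\hat V-V_0)^2+\tfrac12(\hat V-1)^2\ge\tfrac14(1-V_0)^2 .
$$

So the test accepts with probability at least $\kappa^2$ minus a negligible quantity. By Assumption 1, the two acceptance probabilities differ negligibly. ∎

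## 6 Conclusions

The approximation theorem of Kang, Sun and Xu cannot be strengthened to a general guarantee of efficient training from uniformly sampled Zubov labels. This remains true for lossless systems, and when the training cost may be polynomial in the horizon and in $1/\alpha$ as well as in the number of generators. The obstruction is exponential and unconditional for symmetric noisy gradient methods. Under Assumption 1, it extends to all polynomial-time algorithms with exponentially small noise in their data. In both cases accurate networks of polynomial size exist, and the labels can be computed in polynomial time outside a set of exponentially small volume.

The lower bounds do not cover adaptive sampling, trajectory points later than $t_0$, or methods that use the equations, such as physics-informed training. They also rely on a growing horizon, signed susceptances, and exponentially disparate parameters. A general training guarantee must therefore use more information than these random records, or restrict the class of power systems. Whether polynomially bounded parameter ratios are enough remains open.
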